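\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Exact Noise Thresholds for Predictive Mirror Descent\\ in Three Classes of Bilinear Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction damps the rotation of mirror descent in weakly stable games, while noisy feedback keeps injecting energy. We determine which effect wins for the two-channel predictive flow of Pan, Li and Zhu, under constant nondegenerate Brownian noise, in three classes of bilinear games. The main class consists of Lagrangian games of any dimension between an entropic player on a simplex and a Euclidean price player, under an open positivity condition on the faces of the simplex. A stationary law exists if the total price-noise variance is below $4\eta V^\star$, and none exists if it is above. Here $\eta$ is the prediction gain and $V^\star$ is the variance of the constraint residual under equilibrium play. For isotropic price noise, one explicit index separates positive recurrence, null recurrence and transience, and gives the critical moment of the stationary error. We obtain the corresponding index for all $2\times2$ zero-sum games with a unique, fully mixed equilibrium, for a broad class of mirror maps. We also obtain the threshold for every invertible bilinear game on a jointly constrained ball centered at the equilibrium, in Hellinger geometry. The results are global, and no threshold depends on the rate or the noise of the memory. The critical values themselves are not classified.
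\end{abstract}

\section{Introduction}

Mirror descent lets each player of a game turn accumulated gradient feedback into a strategy, in a geometry suited to its constraints. In bilinear games with an interior equilibrium, the continuous-time dynamics conserve a Bregman energy and cycle \cite{cycles}. Persistent noise raises this energy, and play spreads toward the boundary \cite{cauvin,lotidis}.

Predictive methods such as mirror-prox \cite{nemirovski} and optimistic mirror descent \cite{rakhlin,daskalakis} counter the rotation by querying the gradient at an anticipated profile. Pan, Li and Zhu \cite{source} proposed a variational design of such a method. It yields a stochastic flow in which a memory state, with relaxation rate $\alpha$ and gain $\eta$, supplies the prediction. They proved local finite-horizon bounds under a Bregman growth condition, and asked for a global theory with weaker growth assumptions.

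That growth condition fails in bilinear games, including their numerical example. In these games prediction is the only source of dissipation. Moreover, on a bounded strategy set the mirror map saturates, so the dissipation does not grow with the error. It is therefore unclear how much noise a given amount of prediction can absorb.

This paper makes \textbf{three contributions}, all for constant nondegenerate noise.
\begin{enumerate}
\item For Lagrangian games on a simplex of any dimension $d$ that satisfy Assumption~\ref{ass:faces}, the threshold for the existence of a stationary law is $\|\Sigma_2\|_F^2=4\eta V^\star$, where $\Sigma_2$ is the price noise (Thm.~\ref{thm:lag}). If $\Sigma_2=\sigma I$, recurrence and stationary moments follow the rules for a squared Bessel process of dimension $3d-12\eta V^\star/\sigma^2$.
\item For $2\times2$ zero-sum games with a unique, fully mixed equilibrium, we compute the corresponding dimension (Thm.~\ref{thm:two}). It is the same for all mirror maps satisfying Assumption~\ref{ass:mirror}.
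\item For invertible bilinear games on a jointly constrained, centered ball with the Hellinger mirror map, we compute the threshold (Thm.~\ref{thm:ball}).
\end{enumerate}
In the two settings with an explicit dimension, high moments of the stationary error are infinite at every noise level for which a stationary law exists. Thus the sub-Gaussian bound of \cite{source} has no time-uniform global analogue there.

\noindent\textbf{Related Works.}
Without prediction, recurrence and escape are studied in \cite{hofbauer} for stochastic replicator dynamics and in \cite{cauvin,lotidis} for regularized learning. In particular, \cite{lotidis} contrasts concentration in strongly monotone games with its absence in null-monotone games. With prediction, separating the extrapolation step from a vanishing update step restores convergence in unconstrained games \cite{hsieh20,hsieh22}. Noiseless anticipatory dynamics are treated in \cite{shamma,abdelraouf}, and energy dissipation of noiseless optimistic multiplicative weights in \cite{lazarsfeld}. We know of no earlier exact noise threshold for a predictive method with a bounded strategy set.

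Our recurrence criterion is a block version of Lamperti's \cite{lamperti,mpw}. A similar transition, with a critical temperature and polynomial tails, was found by Hairer for a pair of anharmonic oscillators \cite{hairer}. The polygonal picture of $2\times2$ learning appears in \cite{bailey}. The main new difficulty is in higher dimensions, where the fast Hamiltonian motion need not be ergodic and the usual averaging over energy surfaces is unavailable. We show that noise forces play at high energy to be nearly pure most of the time. A distribution on the vertices of a simplex is determined by its mean, so the mean dissipation is then the same along every orbit.

\section{Problem Formulation}

\noindent\textbf{Preliminaries and Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Let $\Delta\subset\R^n$ be the simplex, with vertices $e_i$ and tangent space $\T=\{u:\sum_iu_i=0\}$. For nonempty $I\subset[n]$, let $\Pi_I$ be the orthogonal projection onto the vectors of $\T$ supported on $I$. Let $\Lambda_I(x)$ be the softmax of $(x_i)_{i\in I}$, extended by zero, and put $\Lambda=\Lambda_{[n]}$. Positive constants $c,C$ may change from line to line. An event indexed by a large parameter $R$ is \emph{overwhelmingly likely} if it fails with probability $O(R^{-k})$ for every $k$.

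\noindent\textbf{Predictive Mirror Descent.}
Given a pseudo-gradient $\Psi$ and a mirror map $\nabla\phi^*$, the flow of \cite{source} is
\begin{equation}\label{eq:pmd}
\begin{aligned}
\dd X_t&=-\Psi(\hat Y_t)\,\dd t+\Sigma\,\dd W_t,& \hat Y_t&=\nabla\phi^*(X_t+E_t),\\
\dd E_t&=-\alpha\,[E_t+\eta\Psi(Y_t)]\,\dd t+\widetilde\Sigma\,\dd\widetilde W_t,& Y_t&=\nabla\phi^*(X_t).
\end{aligned}
\end{equation}
Here $\alpha,\eta>0$ are arbitrary, and $W,\widetilde W$ are independent standard Brownian motions. Throughout, $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ and $\widetilde\Sigma=\operatorname{diag}(\widetilde\Sigma_1,\widetilde\Sigma_2)$ are constant and invertible, with one block per player. We write $Z=(X,E)$ for the state, $\mathcal L$ for its generator and $(\mathcal F_t)$ for the filtration.

\noindent\textbf{Bilinear Games.}
We consider three classes.

\emph{Lagrangian games.} Player 1 chooses $y\in\Delta$ to minimize $\ip{\ell}{y}+\ip{\lambda}{Ay-b}$. Player 2 chooses prices $\lambda\in\R^d$ to maximize it, where $d=n-1\ge1$. We assume that $A:\T\to\R^d$ is invertible and that $Ay^\star=b$ for a fully mixed $y^\star$. The equilibrium $(y^\star,\lambda^\star)$ is then unique. Player 1 uses the mirror map $\Lambda$, with dual variables in $\T$, and player 2 uses the identity. The variance of the residual under equilibrium play is
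\[
V^\star\triangleq\sum_i y_i^\star\,|Ae_i-b|^2 .
\]

\emph{Two-action games.} Player $i$ chooses a probability $y_i\in[0,1]$, and
\[
\Psi(y)=a\,(y_2-p_2,\;p_1-y_1),\qquad a>0,\quad p_1,p_2\in(0,1).
\]
Up to relabeling, this covers every $2\times2$ zero-sum game with a unique, fully mixed equilibrium. The mirror maps are increasing functions $F_i$ from $\R$ onto $(0,1)$, and $\Sigma_i=\sigma_i$ is a scalar.

\emph{Ball games.} The objective is $y_1^\top Ay_2$ with $A$ square and invertible, under the shared constraint $|y_1|^2+|y_2|^2\le1$. Thus $\Psi(y)=Jy$ with $J$ skew-symmetric and invertible. The joint mirror map is the Hellinger map $x\mapsto x/\sqrt{1+|x|^2}$.

\noindent\textbf{Long-Run Behavior.}
In each class, \eqref{eq:pmd} has a globally Lipschitz drift and is uniformly elliptic. We use the following classical facts \cite[Chs.~3--4]{khasminskii}. The process is either \emph{transient}, meaning $|Z_t|\to\infty$ a.s., or \emph{recurrent}, meaning that it hits every ball a.s. It is \emph{positive recurrent} if it has an invariant probability $\pi$. In that case $\pi$ is unique, and the law of $Z_t$ converges to $\pi$ from every initial state. Otherwise $\mathbb P(Z_t\in\mathcal K)\to0$ for every compact $\mathcal K$. Finally, let $\mathcal B\subsetneq\mathcal B'$ be concentric balls and let $\tau_{\mathcal B}$ be the hitting time of $\mathcal B$. The cycle representation of $\pi$ gives $c>0$ such that
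\begin{equation}\label{eq:cycle}
\pi(f)\ge c\inf_{z\in\partial\mathcal B'}\E_z\int_0^{\tau_{\mathcal B}}f(Z_t)\,\dd t\qquad\text{for all }f\ge0 .
\end{equation}

\section{Noise Thresholds and Stationary Tails}

We first reduce the long-run behavior to the mean and variance of an energy increment over a long block of time. We then compute these quantities in each class.

\subsection{A block criterion}

In each class we choose a continuous energy $\En\ge0$ and a linear, non-injective function $U$ of the state. Both vanish at the rest point of the noiseless flow, and $\En+|U|$ has compact sublevel sets. The drift of $U$ is $-\alpha U$ plus a bounded term, so
\begin{equation}\label{eq:fast}
|U_t|\le e^{-\alpha t}|U_0|+C+|O_t|
\end{equation}
for a centered Ornstein--Uhlenbeck process $O$ started at zero.

Fix a large constant $u_0$ and let $K\ge1$. A \emph{block} starts at a state with $\En=R$ and $|U|\le u_0$, and ends at
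\[
\zeta=\inf\{t\ge T:|U_t|\le u_0\},\qquad T=K\sqrt{R\vee1}.
\]
By \eqref{eq:fast}, every moment of $\zeta-T$ is bounded uniformly in the starting state and in $K$. Consider the following conditions, uniformly in the starting state:
\begin{align}
\big\|\sup\nolimits_{t\le\zeta}|\En_t-R|\big\|_k&\le C_{k,K}(1+R)^{4/5}\quad\text{for all }k,\tag{B1}\\
\E[\En_\zeta-R]&=\mu T+O(R^{1/2}),\tag{B2}\\
\E[(\En_\zeta-R)^2]&=\nu RT+O(R^{3/2}).\tag{B3}
\end{align}
Here $\mu\in\R$ and $\nu>0$. Conditions (B2) and (B3) are required for $R\ge R_0(K)$, with implied constants \emph{independent of $K$}.

We say that $\En$ has \emph{index} $\delta$ if the following statements hold.
\begin{itemize}
\item If $\delta>2$, the process is transient.
\item If $0<\delta<2$, it is null recurrent.
\item If $\delta<0$, it is positive recurrent, and $\pi(\En^q)$ is finite for $0\le q<-\delta/2$ and infinite for $q>-\delta/2$.
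\end{itemize}

\begin{lemma}[Block criterion]\label{lem:block}
Under (B1)--(B3), the energy has index $4\mu/\nu$. If (B3) holds only as an upper bound, the process is positive recurrent for $\mu<0$ and has no invariant probability for $\mu>0$.
\end{lemma}

The proof is in Appendix~\ref{app:block}. We will also use a simple fluctuation estimate. Suppose that
\begin{equation}\label{eq:growth}
|\mathcal L\En|\le C(1+|U|^2),\qquad \dd\langle\En\rangle_t\le C(1+\En_t)\,\dd t .
\end{equation}
Let $\En_0=R\ge2$ and $|U_0|\le D\log R$, and put $m=\|\sup_{s\le t}|\En_s-R|\|_k$. By \eqref{eq:fast} and the Burkholder--Davis--Gundy inequality, $m\le Ct\log^2R+C\sqrt{t(R+m)}$. Hence
\begin{equation}\label{eq:fluct}
\big\|\sup\nolimits_{s\le t}|\En_s-R|\big\|_k\le C_{k,D}\big(t\log^2R+\sqrt{Rt}\big).
\end{equation}
The same argument at time $\zeta$ shows that \eqref{eq:growth} implies (B1), and also (B3) as an upper bound for some $\nu$.

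\subsection{Lagrangian games in any dimension}

For nonempty $I\subset[n]$, let $z_I$ minimize $|Ay-b|$ over the affine hull of $\{e_i:i\in I\}$.

\begin{assumption}[Mixed restricted fits]\label{ass:faces}
For every nonempty $I$, the entries of $z_I$ indexed by $I$ are positive.
\end{assumption}

This is an open condition on $(A,b)$. It holds for every $n$ and every fully mixed $y^\star$ in two basic cases.
\begin{itemize}
\item \emph{Matching probabilities:} $|Au|^2=\sum_ig_iu_i^2$ on $\T$, with $g_i>0$. Then $z_I$ is obtained from $y^\star$ by distributing the mass outside $I$ in proportion to $1/g_i$.
\item \emph{Matching a distribution function:} $(Ay)_k=y_1+\dots+y_k$. The intermediate values of the distribution function of $z_I$ are averages of that of $y^\star$ over consecutive intervals, so they increase strictly.
\end{itemize}
Any Lagrangian game can be brought to the first case by replacing its constraints with an equivalent system $PAy=Pb$. This changes the metric of the price player, and hence the dynamics.

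\noindent\textbf{A second-order form.}
Translate prices so that $\lambda^\star=0$, regard $A$ as a map on $\T$, and let $G=A^\top A$. Define
\[
x=X_1+E_1,\qquad v=-A^\top X_2,\qquad M=-\alpha(E_1-\eta v),\qquad N=M-A^\top E_2 .
\]
This change of variables is invertible, and it turns \eqref{eq:pmd} into
\begin{equation}\label{eq:newton}
\begin{aligned}
\dd x&=(v+N)\,\dd t+\dd B^1, &\qquad \dd M&=-\alpha[M+\eta G\hat w]\,\dd t+\alpha\eta\,\dd B+\dd B^2,\\
\dd v&=-G\hat w\,\dd t+\dd B, & \dd N&=-\alpha[N+\eta G(\hat w+w)]\,\dd t+\alpha\eta\,\dd B+\dd B^3,
\end{aligned}
\end{equation}
where $\hat w=\Lambda(x)-y^\star$ and $w=\Lambda(x-\eta v+M/\alpha)-y^\star$. The Brownian motion $B=-A^\top\Sigma_2W_2$ is nondegenerate on $\T$ and independent of the Brownian motion $(B^1,B^2,B^3)$. We take $U=(M,N)$ and
\[
\En=H(x)+\tfrac12\ip{v}{G^{-1}v},\qquad H(x)=\KL(y^\star\,\|\,\Lambda(x)).
\]
In the original variables, $\En=\KL(y^\star\|\hat Y_1)+\frac12|Y_2-\lambda^\star|^2$. Since $\nabla H=\hat w$, the unbounded terms $\pm\ip{\hat w}{v}$ cancel in It\^o's formula. With $Q$ the covariance of $B^1$,
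\begin{equation}\label{eq:energy}
\mathcal L\En=\ip{\hat w}{N}+\tfrac12\Tr(Q\nabla^2H(x))+\tfrac12\|\Sigma_2\|_F^2,\qquad
\frac{\dd\langle\En\rangle}{\dd t}=|\Sigma_2^\top X_2|^2+\ip{\hat w}{Q\hat w}.
\end{equation}
In particular, \eqref{eq:growth} holds.

\noindent\textbf{Motion at high energy.}
At energy $R$, scores are of order $R$, while velocities and times are of order $\sqrt R$. Call an action with maximal score a \emph{leader}, and let $h(x)=\max_ix_i-\ip{y^\star}{x}$. A \emph{limit path} is a Lipschitz solution of
\[
\dot{\bar x}=\bar v,\qquad \dot{\bar v}=-G(\bar y-y^\star),\qquad \bar y(t)\in\Delta\text{ supported on the leaders of }\bar x(t),
\]
with $h(\bar x)+\frac12\ip{\bar v}{G^{-1}\bar v}=1$ at time zero.

\begin{lemma}[Limit paths]\label{lem:limit}
Under Assumption~\ref{ass:faces}, a limit path is determined by its initial state. There is a constant $C_0$ such that every limit path has the following properties.
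\begin{enumerate}
\item[(a)] Each bounded time interval splits into finitely many arcs of length at most $C_0$. Inside an arc, the leaders form a fixed proper subset $I$ of $[n]$, and $\bar y=z_I$.
\item[(b)] If such an arc begins at $t_0>0$, then some leaders at $t_0$ lie outside $I$. All of them are strictly slower at $t_0$ than the members of $I$.
\item[(c)] $\big|\int_0^K\ip{\bar v}{G^{-1}\bar v}\,\dd t-\frac23K\big|\le C_0$ for every $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_I=\Pi_IG\Pi_I$, acting on the range of $\Pi_I$. By the definition of $z_I$,
\begin{equation}\label{eq:restrict}
\Pi_IG(y-y^\star)=G_I(y-z_I)\qquad\text{for }y\in\Delta\text{ supported on }I.
\end{equation}
Also $\frac{\dd}{\dd t}\max_i\bar x_i=\ip{\bar y}{\bar v}$ almost everywhere. Therefore, while all leaders belong to $I$, the quantity
\begin{equation}\label{eq:sub}
\max_{i\in I}\bar x_i-\ip{z_I}{\bar x}+\tfrac12\ip{\Pi_I\bar v}{G_I^{-1}\Pi_I\bar v}
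\end{equation}
is constant. By Assumption~\ref{ass:faces}, it vanishes only if $\Pi_I\bar x=\Pi_I\bar v=0$. Taking $I=[n]$ shows that the energy stays equal to one, so the path is bounded.

Fix $t_0$ and let $I$ consist of the fastest leaders at $t_0$. Just after $t_0$, only members of $I$ can lead. The quantity \eqref{eq:sub} is zero at $t_0$, so it stays zero. Hence all members of $I$ lead, and $\bar y=z_I$ by \eqref{eq:restrict}. This proves uniqueness. Reversing time gives the same description just before $t_0$, with the slowest leaders. By compactness, there are finitely many maximal arcs.

We have $I\ne[n]$ because the energy is one. So $\bar v$ has the nonzero constant derivative $-G(z_I-y^\star)$ on an arc, which bounds its length. At a breakpoint between maximal arcs, the sets of slowest and fastest leaders differ, which is (b). Finally, (c) follows from the virial identity
\[
\tfrac{\dd}{\dd t}\ip{\bar x}{G^{-1}\bar v}=\ip{\bar v}{G^{-1}\bar v}-h(\bar x)=\tfrac32\ip{\bar v}{G^{-1}\bar v}-1 .\qedhere
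\]
\end{proof}

Start \eqref{eq:newton} with $\En_0=R$ and $|U_0|\le D\log R$. The event
\[
\Omega_R=\big\{|B_t|+|B^1_t|\le R^{0.3}\text{ and }|U_t|\le(D+1)\log R\text{ for all }t\le(K+1)\sqrt R\big\}
\]
is overwhelmingly likely. If $(x_0/R,v_0/\sqrt R)$ converges as $R\to\infty$, then
\begin{equation}\label{eq:fluid}
\big(x_{t\sqrt R}/R,\ v_{t\sqrt R}/\sqrt R\big)\longrightarrow(\bar x(t),\bar v(t))\qquad\text{uniformly on }\Omega_R\times[0,K+1].
\end{equation}
Indeed, on $\Omega_R$ the rescaled paths are equicontinuous up to $o(1)$, and every weak-$*$ limit of $\Lambda(x)$ is supported on the leaders. So every subsequential limit is the unique limit path.

Call a state \emph{$L$-clear} if some action $i$ satisfies $x_i-x_j\ge L(1+|v_i-v_j|)$ for all $j\ne i$. On an arc with several leaders, \eqref{eq:fluid} does not tell us whether the state is clear. Prediction might hold these actions in a mixed strategy, which would change the dissipation. The next lemma excludes this after the first arc.

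\begin{lemma}[Noise breaks ties]\label{lem:clear}
Let Assumption~\ref{ass:faces} hold and fix $K,D\ge1$. Uniformly over initial states with $\En=R$ and $|U|\le D\log R$, the expected time in $[0,K\sqrt R]$ at which the state is not $(D\log^3R)$-clear is at most $(C_0+o(1))\sqrt R$.
\end{lemma}

Appendix~\ref{app:clear} gives the proof. Before a group of actions takes the lead, integrated price noise separates their scores by about $R^{3/4}$. Prediction can remove only about $R^{1/2}$ of this energy while they lead. The group therefore plays a smaller game at high energy, and induction applies.

\begin{theorem}\label{thm:lag}
Consider a Lagrangian game satisfying Assumption~\ref{ass:faces}. The flow \eqref{eq:pmd} is positive recurrent if
\[
\|\Sigma_2\|_F^2<4\eta V^\star,
\]
and it has no invariant probability if $\|\Sigma_2\|_F^2>4\eta V^\star$. If $\Sigma_2=\sigma I$, then $\En$ has index
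\[
\delta=3d-\frac{12\,\eta V^\star}{\sigma^2}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:growth}, we have (B1) and the upper bound in (B3). We verify (B2) with $\mu=\frac12\|\Sigma_2\|_F^2-2\eta V^\star$.

Let $u=\log R$. Suppose that at time $t$ the state is $u^3$-clear with leader $i$, and $|U_t|\le2u$. With conditional probability $1-o(1)$, the variable $U$ and the increments of $v$ and $B^1$ are $O(u)$ on $[t,t+u]$. Each gap $x_i-x_j$ then changes by at most $u|v_i(t)-v_j(t)|+O(u^2)$. Hence $\hat w$ and $w$ stay within $o(1)$ of $e_i-y^\star$, and $\nabla^2H(x)=o(1)$. Variation of constants in \eqref{eq:newton} gives
\[
N_{t+u}=-2\eta G(e_i-y^\star)+\xi+o(1)
\]
in conditional $L^2$, where $\xi$ is a centered Gaussian of bounded variance, independent of $\mathcal F_t$. Put $\rho_i=|Ae_i-b|^2$. By \eqref{eq:energy},
\[
\E[\mathcal L\En(Z_{t+u})\mid\mathcal F_t]=\tfrac12\|\Sigma_2\|_F^2-2\eta\ip{\rho}{\Lambda(x_t)}+o(1).
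\]
At any other state, the left side is bounded in absolute value by $C(1+e^{-\alpha u}|U_t|)$. Integrate in $t$ and apply Lemma~\ref{lem:clear}. The time shift by $u$ and the wait $\zeta-T$ contribute $O(\log R)$, so
\[
\E[\En_\zeta-R]=\tfrac12\|\Sigma_2\|_F^2\,T-2\eta\Big\langle\rho,\ \E\int_0^T\Lambda(x_t)\,\dd t\Big\rangle+O(\sqrt R).
\]
The equation for $v$ and \eqref{eq:fluct} give $G\,\E\int_0^T\hat w\,\dd t=v_0-\E v_T=O(\sqrt R)$. For large $R$, both implied constants are independent of $K$. Since $\ip{\rho}{y^\star}=V^\star$, this proves (B2).

Now let $\Sigma_2=\sigma I$. The drift part of $\En_\zeta-R$ is $O(T)$ in $L^2$, and $|X_2|^2=\ip{v}{G^{-1}v}$. By \eqref{eq:energy}, \eqref{eq:fluid} along subsequences, and Lemma~\ref{lem:limit}(c),
\[
\E[(\En_\zeta-R)^2]=\sigma^2\,\E\int_0^T\ip{v}{G^{-1}v}\,\dd t+o(R^{3/2})=\tfrac23\sigma^2RT+O(R^{3/2}).
\]
Thus (B3) holds with $\nu=2\sigma^2/3$, and Lemma~\ref{lem:block} gives all the claims.
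\end{proof}

\begin{remark}[Choosing the price metric]
Let $\Gamma=A^{-1}\Sigma_2\Sigma_2^\top A^{-\top}$ be the noise covariance in strategy coordinates, viewed as an $n\times n$ matrix. It is unchanged when the constraints and their noise are multiplied by an invertible $P$. Choose $P$ with $|PAu|^2=\sum_ig_iu_i^2$ on $\T$. The stability condition becomes
\[
\sum_ig_i\big[\Gamma_{ii}-4\eta y_i^\star(1-y_i^\star)\big]<0 .
\]
So if a single action satisfies $\Gamma_{ii}<4\eta y_i^\star(1-y_i^\star)$, some price metric gives a stationary law, however noisy the other coordinates are. This concerns only the existence of that law, which may be widely spread.
\end{remark}

\subsection{Two-action games and ball games}

\begin{assumption}[Saturating mirror maps]\label{ass:mirror}
Each $F_i$ is $C^2$, and $|F_i'(x)|+|F_i''(x)|\le C(1+|x|)^{-2-\kappa}$ for some $\kappa>0$.
\end{assumption}

The entropic and Hellinger maps on $[0,1]$ satisfy this condition. For a two-action game, let
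\[
H(X)=\sum_{i=1}^2\int_{F_i^{-1}(p_i)}^{X_i}(F_i(s)-p_i)\,\dd s .
\]
This is the Bregman error $D_{\phi^*}(X,x^\star)$ used in \cite{source}.

\begin{theorem}\label{thm:two}
Consider a two-action game satisfying Assumption~\ref{ass:mirror}, and put
\[
\Theta=\frac{\sigma_1^2}{p_2(1-p_2)}+\frac{\sigma_2^2}{p_1(1-p_1)} .
\]
Then $\En=H^2$ has index $2-4\eta a^2/\Theta$. Thus \eqref{eq:pmd} is null recurrent if $\Theta>2\eta a^2$ and positive recurrent if $\Theta<2\eta a^2$. In the latter case, $\pi(H^q)$ is finite for $0\le q<4\eta a^2/\Theta-2$ and infinite for $q>4\eta a^2/\Theta-2$.
\end{theorem}

The proof is in Appendix~\ref{app:two}. At high energy, $H$ has appreciable drift only while a player switches actions. If the score of player $i$ crosses zero at speed $s$, the mean change of $H$ is asymptotically $\sigma_i^2/(2s)-\eta s$. The mirror map enters only through $\int F_i'=1$, and the memory only through its mean.

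\begin{theorem}\label{thm:ball}
In a ball game, \eqref{eq:pmd} is positive recurrent if $\|J^{-1}\Sigma\|_F^2<2\eta$. It has no invariant probability if $\|J^{-1}\Sigma\|_F^2>2\eta$.
\end{theorem}

\begin{proof}
Take $\En=|J^{-1}X|^2$ and $U=E$. Since $\ip{J^{-1}X}{X}=0$,
\[
\mathcal L\En=\|J^{-1}\Sigma\|_F^2-\frac{2\ip{J^{-1}X}{E}}{\sqrt{1+|X+E|^2}} .
\]
As $|X|\le(1+|E|)\sqrt{1+|X+E|^2}$, condition \eqref{eq:growth} holds. During a block it is therefore overwhelmingly likely that $|X|$ stays comparable to $\sqrt R$.

Let $u=\log R$. On $[t,t+u]$, both $Y$ and $X/\sqrt{1+|X+E|^2}$ equal $Y_t+o(1)$ in every $L^k$, and $|Y_t|=1-o(1)$. Hence $E_{t+u}=-\eta JY_t+\xi+o(1)$, where $\xi$ is a centered Gaussian independent of $\mathcal F_t$. Using $\ip{J^{-1}y}{Jy}=-|y|^2$, we obtain
\[
\E\,\mathcal L\En(Z_{t+u})=\|J^{-1}\Sigma\|_F^2-2\eta+o(1)
\]
uniformly for $t\le T$. Integration gives (B2), and the second part of Lemma~\ref{lem:block} applies.
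\end{proof}

\subsection{Illustration}

The biased matching-pennies game simulated in \cite{source} has $a=11$ and $p_1=p_2=9/11$. Suppose both log-odds scores in \eqref{eq:pmd} have noise intensity $\sigma$. The index is then $2-36\eta/\sigma^2$, which gives three regimes for every $\alpha$.
\begin{itemize}
\item If $\sigma^2<12\eta$, there is a stationary law with finite mean Bregman error.
\item If $12\eta<\sigma^2<18\eta$, there is a stationary law, but its mean Bregman error is infinite.
\item If $\sigma^2>18\eta$, the last iterate approaches the boundary in probability, although it returns near the equilibrium at arbitrarily late times.
\end{itemize}

\section{Conclusion}

In the three classes studied here, prediction absorbs an explicit, finite amount of noise. This amount is proportional to the prediction gain and independent of the rate and noise of the memory. Where we compute the index, it also gives the critical moment of the stationary error.

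We have not classified the critical values, nor treated matrix games with more than two actions per player. We expect Theorem~\ref{thm:lag} to hold without Assumption~\ref{ass:faces}. Our proof does not cover that case, because an outside action can then touch a group of leaders tangentially and carry away its energy.

\appendices

\section{Proof for Lemma~\ref{lem:block}}\label{app:block}

The endpoints of successive blocks form a Markov chain on $\{|U|\le u_0\}$. We also use a \emph{killed chain}, which is killed if, during a block started at energy $R$, the energy leaves $[R/2,2R]$. By (B1), survival of a block is overwhelmingly likely.

Let $f_p=(1+\En)^p$ for $p\ne0$, and put $p^\star=1-2\mu/\nu=1-\delta/2$. Expand $f_p$ to second order on the survival event. By (B1), the expected remainder is $O(R^{p-3}R^{12/5})=o(R^{p-1/2})$, and the complementary event is negligible. So (B2) and (B3) give, for large $R$,
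\begin{equation}\label{eq:lamperti}
\E f_p(Z_\zeta)-f_p(Z_0)=\tfrac12\nu R^{p-1}T\,\big[p(p-p^\star)+O(1/K)\big].
\end{equation}
This also holds for the killed chain, with $f_p$ set to $0$ or to $1$ after killing. For each $p\notin\{0,p^\star\}$ used below, fix $K$ and then $R_0\ge4$ so that the bracket has the sign of $p(p-p^\star)$, and is bounded away from zero, for $R>R_0$.

\emph{Transience.} If $\delta>2$, take $p\in(p^\star,0)$ and set $f_p=1$ after killing. Then $f_p$ is a nonnegative supermartingale until the chain is killed or reaches $\{\En\le R_0\}$. From a high enough energy, neither ever happens with positive probability. On that event the diffusion never enters $\{\En<R_0/2\}$, so it is not recurrent.

\emph{Recurrence.} If $\delta<2$, take $p\in(0,p^\star)$. For the unkilled chain, $f_p$ is a nonnegative supermartingale until $\En\le R_0$, so it is a.s. bounded until then. By ellipticity, the chain cannot stay in a compact set forever without entering $\{\En\le R_0\}$. The diffusion thus returns to a fixed compact set at arbitrarily late times, and it is not transient.

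\emph{Finite moments.} Let $0<q<-\delta/2$ and $p=q+1$. By \eqref{eq:lamperti} and (B1), every block satisfies
\[
c\,\E\int_0^\zeta f_q(Z_t)\,\dd t\le f_p(Z_0)-\E f_p(Z_\zeta)+C .
\]
Blocks last at least one unit of time. Summing over the first $\lceil t\rceil$ blocks gives $\E\int_0^tf_q(Z_s)\,\dd s\le C(1+t)$. Together with \eqref{eq:fast}, this makes the time-averaged laws tight. Any limit point is an invariant probability $\pi$, and $\pi(f_q)<\infty$ by Fatou's lemma.

\emph{Infinite moments.} Let $q\ge0$ with $q>-\delta/2$, and choose $p$ with $\max(p^\star,0)<p<q+1$. Set $f_p=0$ after killing. Start the killed chain at an energy in $[2R_0,3R_0]$. Stop it when it is killed or its energy leaves $(R_0,L)$, where $L$ is large. By ellipticity, this happens a.s. Until then $f_p$ is a submartingale bounded by $(1+2L)^p$. By optional stopping, the chain reaches $[L,2L]$ with probability at least $cL^{-p}$.

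While the energy is in $[L/2,4L]$, a block increment has mean $O(L^{1/2})$ and second moment $O(L^{3/2})$. By Doob's inequality, with probability at least $1/2$ the chain survives in this interval for $c\sqrt L$ further blocks. The diffusion then spends time at least $cL$ at energy at least $L/4$.

Take $\mathcal B\subsetneq\mathcal B'\subset\{\En<1\}$. By ellipticity, from $\partial\mathcal B'$ the process reaches $\{2R_0\le\En\le3R_0,\ |U|\le u_0\}$ before $\mathcal B$ with probability bounded below. Hence
\[
\inf_{z\in\partial\mathcal B'}\E_z\int_0^{\tau_{\mathcal B}}f_q(Z_t)\,\dd t\ge cL^{q+1-p}\longrightarrow\infty\qquad(L\to\infty).
\]
By \eqref{eq:cycle}, any invariant probability has $\pi(f_q)=\infty$. If $\delta>0$, the choice $q=0$ shows that there is none.

Finally, suppose (B3) is only an upper bound. Then \eqref{eq:lamperti} holds with ``$\le$'' for $p>1$ and with ``$\ge$'' for $0<p<1$. These are the only cases needed for the finite-moment argument when $\mu<0$, and for the infinite-moment argument with $q=0$ when $\mu>0$. \qed

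\section{Proof for Lemma~\ref{lem:clear}}\label{app:clear}

We induct on $n$ over all systems \eqref{eq:newton} that satisfy Assumption~\ref{ass:faces}, with $B$ nondegenerate and independent of $(B^1,B^2,B^3)$. It suffices to consider a sequence of initial states along which \eqref{eq:fluid} holds. Pathwise statements below are made on $\Omega_R$ for large $R$. Constants may depend on $K$, $D$ and the limit path.

The first arc accounts for at most $C_0\sqrt R$ units of time. Away from the endpoints of an arc with one leader, the score gaps are of order $R$ and the velocities are $O(\sqrt R)$. Such an arc contributes $o(\sqrt R)$. This settles $n=2$. It remains to prove the same $o(\sqrt R)$ bound for an arc $(t_0,t_1)$ with $t_0>0$ and leader set $I$, where $2\le|I|<n$. Put $S=[n]\setminus I$.

\emph{Step 1: Restricted copies.}
For nonempty $I'\subset[n]$, the \emph{$I'$-copy} started at a stopping time solves \eqref{eq:newton} from the same state and with the same noise, but with $\Lambda_{I'}$ in place of $\Lambda$. By \eqref{eq:restrict}, its projection by $\Pi_{I'}$ is an autonomous system of the form \eqref{eq:newton}, with data $(G_{I'},z_{I'})$. This system satisfies Assumption~\ref{ass:faces}, since orthogonal projections onto nested affine spaces compose.

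Suppose that every action outside $I'$ trails the leader of the original process by at least $R^{0.6}$. Since $|\eta v-M/\alpha|=O(\sqrt R)$, the two drift functions then differ by $O(e^{-R^{0.6}/2})$ along the original path. Both are globally Lipschitz. By Gronwall's inequality, as long as this condition persists,
\begin{equation}\label{eq:gronwall}
|\text{original}-\text{copy}|\le C\exp\big(C\sqrt R-R^{0.6}/2\big)=o(1).
\end{equation}

\emph{Step 2: The group $I$ takes the lead quickly.}
By Lemma~\ref{lem:limit}(b), the following holds on $[t_0-\varepsilon,t_0+\varepsilon]$ for all small $\varepsilon>0$. The maximum of $\bar x$ over $S$ is attained only by actions that lead at $t_0$, and these are uniformly slower than the members of $I$. Let $s_0=(t_0-\varepsilon)\sqrt R$ and $\gamma_j=x_j-\max_{k\in S}x_k$ for $j\in I$. By \eqref{eq:newton} and \eqref{eq:fluid},
\begin{equation}\label{eq:approach}
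\gamma_j(t')-\gamma_j(t)\ge c\sqrt R\,(t'-t)-CR^{0.3}\qquad\text{for }s_0\le t\le t'\le(t_0+\varepsilon)\sqrt R .
\end{equation}
Let $\tau_-$ and $\tau_+$ be the first times after $s_0$ at which $\max_{j\in I}\gamma_j$ reaches $-R^{0.6}$ and $2R^{0.6}$, respectively. Both equal $(t_0+o(1))\sqrt R$, and $\tau_+-\tau_-=O(R^{0.1})$.

Estimate \eqref{eq:gronwall} applies on $[s_0,\tau_-]$ to the $S$-copy started at $s_0$. By \eqref{eq:approach} and \eqref{eq:fluid}, it also applies on $[\tau_+,(t_1-\varepsilon)\sqrt R]$ to the $I$-copy started at $\tau_+$.

\emph{Step 3: Its members arrive far apart.}
Let $\operatorname{sp}(t)=\max_{j\in I}x_j(t)-\min_{j\in I}x_j(t)$. We claim that
\begin{equation}\label{eq:spread}
\mathbb P\big(\Omega_R\cap\{\operatorname{sp}(\tau_-)\le R^{0.7}\}\big)=O(R^{-0.05}).
\end{equation}
Fix distinct $i,j\in I$ and let $\Pi=\Pi_{[n]\setminus\{i\}}$. Since $B$ is nondegenerate on $\T$, the process $B_i-B_j$ is a linear function of $\Pi B$ plus $\sigma_0\beta$. Here $\sigma_0>0$, and $\beta$ is a standard Brownian motion independent of $(\Pi B,B^1,B^2,B^3)$. Let $\mathcal H$ be generated by these four processes and $\mathcal F_{s_0}$.

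Mark the variables of the $S$-copy by a superscript $S$. Its nonlinear terms do not involve action $i$, so its projection by $\Pi$ is $\mathcal H$-measurable. Therefore
\[
\tau'=\inf\{t\ge s_0:\gamma^S_j(t)\ge-2R^{0.7}\}
\]
is $\mathcal H$-measurable. Solving the linear equations for the difference between coordinates $i$ and $j$ gives
\[
x_i^S(t)-x_j^S(t)=m(t)+\sigma_0\int_{s_0}^t\big[t-s+\eta(1-e^{-\alpha(t-s)})\big]\,\dd\beta_s ,
\]
where $m$ is $\mathcal H$-measurable. Given $\mathcal H$, on $\{\tau'<\infty\}$, the value at $\tau'$ is thus Gaussian with variance at least $\sigma_0^2(\tau'-s_0)^3/3$.

On the event in \eqref{eq:spread}, we have $\gamma_j(\tau_-)\ge-R^{0.6}-R^{0.7}$, so $\tau'\le\tau_-$ by \eqref{eq:gronwall}. Then \eqref{eq:approach} gives $\tau_--\tau'=O(R^{0.2})$. In particular, $\tau'-s_0\ge\varepsilon\sqrt R/2$. Since velocities are $O(\sqrt R)$, we also get $|x_i^S(\tau')-x_j^S(\tau')|\le CR^{0.7}$. A Gaussian with standard deviation at least $cR^{0.75}$ satisfies this with probability $O(R^{-0.05})$. This proves \eqref{eq:spread}.

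\emph{Step 4: Induction inside the group.}
Between $\tau_-$ and $\tau_+$, the spread changes by $O(R^{0.6})$. Let $\En^I$ be the energy of the projected $I$-copy. Since $z_I$ is positive on $I$, we have $\En^I\ge c\operatorname{sp}-C$ at time $\tau_+$. Also $\Pi_I\bar x(t_0)=\Pi_I\bar v(t_0)=0$. So there is a deterministic $\epsilon_R\to0$ such that, with probability $1-o(1)$,
\[
cR^{0.7}\le\En^I_{\tau_+}\le\epsilon_RR .
\]
Apply \eqref{eq:fast} and \eqref{eq:fluct} to this system for a time $K\sqrt R$. With probability $1-o(1)$, it satisfies
\begin{equation}\label{eq:hot}
R^{2/3}\le\En^I\le2\epsilon_RR,\qquad |U^I|\le(D+2)\log R
\end{equation}
throughout that time, where $U^I$ is its memory variable.

Fix $K'\ge1$. Starting at $\tau_+$, divide time into successive intervals, each of length $K'\sqrt{\En^I}$ evaluated at its left endpoint. Stop at the first endpoint that exceeds $t_1\sqrt R$ or violates \eqref{eq:hot}. Each interval has length $o(\sqrt R)$, so their total length is at most $(K+1)\sqrt R$.

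Under \eqref{eq:hot}, $\log\En^I$ is comparable to $\log R$. We can therefore apply the induction hypothesis at each left endpoint, with a larger $D$. On each interval, the conditional expected fraction of time at which the projected copy is not $(2D\log^3R)$-clear is at most $C/K'$, with $C$ independent of $K'$.

At all other times in $[\tau_+,(t_1-\varepsilon)\sqrt R]$, the original state is $(D\log^3R)$-clear. For competitors in $I$, this follows from \eqref{eq:gronwall}. Competitors in $S$ trail by at least $R^{0.6}$, while velocities are $O(\sqrt R)$. The arc thus contributes at most
\[
\big(C(K+1)/K'+\varepsilon+o(1)\big)\sqrt R
\]
in expectation. Letting $R\to\infty$, then $K'\to\infty$ and $\varepsilon\to0$, completes the induction. \qed

\section{Proof for Theorem~\ref{thm:two}}\label{app:two}

Take $\En=H^2$ and $U=E$. Start a block with $H=r=\sqrt R$, so that $T=Kr$. Skew-symmetry and It\^o's formula give
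\begin{equation}\label{eq:dH}
\dd H=\sum_{i=1}^2\Big[\Psi_i(Y)\big(F_i(X_i+E_i)-F_i(X_i)\big)+\tfrac12\sigma_i^2F_i'(X_i)\Big]\dd t+\sum_{i=1}^2\sigma_i(Y_i-p_i)\,\dd W_i .
\end{equation}
All coefficients are bounded. Hence the wait $\zeta-T$ changes $H$ by $O(1)$ in every $L^k$, and we may restrict drift estimates to overwhelmingly likely events. We use the event that $|W|\le r^{0.6}$ and $|E|\le\log r$ on $[0,T]$.

\emph{Step 1: The polygon.}
Assumption~\ref{ass:mirror} gives $H=h+O(1)$, where now $h(x)=\sum_i[(1-p_i)x_i^++p_ix_i^-]$. It suffices to treat sequences along which $X_0/r$ converges. Then $X_{rt}/r$ converges uniformly to a path on the polygon $\{h=1\}$. In each quadrant this path has velocity $-\Psi(y)$, where $y\in\{0,1\}^2$ is the corresponding pure profile. The limit is unique, because the normal velocity at each half-axis is nonzero and the same on both sides.

The side corresponding to $y$ takes time $1/(a|y_1-p_1||y_2-p_2|)$. With $P=p_1(1-p_1)p_2(1-p_2)$, a lap therefore takes time $1/(aP)$. Player $i$ has $y_i=1$ for a fraction $p_i$ of the lap. So the martingale part of $H_T-r$ has variance
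\begin{equation}\label{eq:var}
T\sum_i\sigma_i^2p_i(1-p_i)+O(r)=P\Theta\,T+O(r).
\end{equation}

\emph{Step 2: One crossing.}
Cut $[0,T]$ at the deterministic times at which the limit path is at the midpoint of a side. Consider a resulting window, starting at time $s$, that belongs to a crossing of $\{x_1=0\}$. The other case is symmetric.

On this window, $|X_2|$ and $|X_2+E_2|$ are at least $cr$. So the term $i=2$ in the drift of \eqref{eq:dH} has integral $O(r^{-\kappa})$. Moreover, $\Psi_1(Y)$ and $\Psi_1(\hat Y)$ both equal $-u+O(r^{-1-\kappa})$, for a constant $u$ with $|u|\in\{ap_2,a(1-p_2)\}$.

Let $\check X_t=X_1(s)+u(t-s)+\sigma_1(W_1(t)-W_1(s))$. Let $\check E$ solve
\[
\dd\check E=-\alpha(\check E-\eta u)\,\dd t+\widetilde\Sigma_1\,\dd\widetilde W_1,
\]
started at time $s$ from an independent sample of its stationary law. Then $\check E$ is independent of $\check X$, and we may also assume $|\check E|\le\log r$. On the window,
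\[
|X_1-\check X|\le Cr^{-\kappa},\qquad |E_1-\check E|\le Cr^{-1-\kappa}+e^{-\alpha(t-s)}|E_1(s)-\check E_s| .
\]

Put $\omega(x)=(1+(|x|-2\log r)^+)^{-2-\kappa}$. The Green density of Brownian motion with drift $u$ is at most $1/|u|$, with equality downstream of the starting point. By the Markov property, $\int_s^\infty\omega(\check X_t)\,\dd t$ therefore has $k$-th moment at most $k!\,(\int\omega/|u|)^k=O(\log^kr)$. The term $i=1$ in the drift is bounded by $C\omega(\check X)\log r$. Thus the total drift over the window is $O(\log^2r)$ in every $L^k$.

Replacing $(X_1,E_1,\Psi_1(Y))$ by $(\check X,\check E,-u)$ changes that term by at most
\[
C\big(r^{-\kappa}+e^{-\alpha(t-s)}|E_1(s)-\check E_s|\big)\,\omega(\check X_t)+Cr^{-1-\kappa}.
\]
The expected integral of this error is $O(1)$. It is $o(1)$ for a complete window, which starts at distance at least $cr$ from the axis. By independence, the expected replaced integral is $\E\int g(\check X_t)\,\dd t$, where
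\[
g(x)=\tfrac12\sigma_1^2F_1'(x)-u\,\E\big[F_1(x+\check E_s)-F_1(x)\big].
\]
Since $\int[F_1(x+e)-F_1(x)]\,\dd x=e$, and the integrand has constant sign, $g$ is integrable with $\int g=\frac12\sigma_1^2-\eta u^2$.

In a complete window, the expected occupation density of $\check X$ is at most $1/|u|$ and tends pointwise to $1/|u|$. By dominated convergence, the expected drift over that window tends to
\[
\frac{\sigma_1^2}{2|u|}-\eta|u| .
\]
The at most two incomplete windows contribute $O(1)$, with a constant independent of $K$.

\emph{Step 3: Summation.}
In one lap, the crossing speeds are $ap_2$ and $a(1-p_2)$ for player 1, and $ap_1$ and $a(1-p_1)$ for player 2. The four contributions add up to $\Theta/(2a)-2\eta a$. There are $KaP+O(1)$ laps, so
\[
\E[H_\zeta-r]=KP\big(\tfrac12\Theta-2\eta a^2\big)+O(1).
\]
By \eqref{eq:var} and the $L^k$ bound on the drift,
\[
\E[(H_\zeta-r)^2]=P\Theta\,T+O(r),\qquad \big\|\sup\nolimits_{t\le\zeta}|H_t-r|\big\|_k\le C_{k,K}\sqrt r .
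\]
Finally, $H^2-r^2=2r(H-r)+(H-r)^2$. This yields (B1)--(B3) with
\[
\mu=2P\Theta-4\eta a^2P,\qquad \nu=4P\Theta .
\]
For bounded $R$, (B1) follows directly from the boundedness of the coefficients in \eqref{eq:dH}. Lemma~\ref{lem:block} gives the index $4\mu/\nu=2-4\eta a^2/\Theta$. \qed

\end{document}
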